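# A skew-adaptive sketching algorithm for entropy estimation over streaming data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the empirical Shannon entropy of a data stream with insertions and deletions. The stable sketch of Clifford and Cosma has error of order $k^{-1/2}$ with $k$ projections, however skewed the stream may be. We construct a linear sketch with $O(k)$ counters whose error adapts to the unknown distribution $p$. The error is at most an explicit quantity $R_k(p)$, which never exceeds $\sqrt{2/k}$. It has order $k^{1/2-z}$ for a Zipf law with exponent $z>1$, decays exponentially for a geometric law, and vanishes when fewer than $k$ item types are present. The number of counters does not depend on the number of possible types, because the sketch estimates the frequencies of common types without having to identify them. We also prove a matching lower bound. For every $p$, the sketch has optimal size, up to an absolute constant, among linear sketches that are accurate on all distributions at least as skewed as $p$.

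## 1 INTRODUCTION

Packet traces, query logs and transaction records often arrive too quickly to be stored, and have to be analysed from small summaries. The Shannon entropy is a standard statistic for such data. In a network, for example, a shift in the entropy of addresses or ports can reveal an attack (Lall et al., 2006). These streams are usually skewed: a few types account for most of the volume, and the ranked frequencies decay roughly as a power law (Cormode and Muthukrishnan, 2005).

Clifford and Cosma (2013) show that $O(\epsilon^{-2})$ random projections determine the entropy to within $\epsilon$. This order cannot be improved in the worst case. However, the error of their estimator has the same law for every input, so a stream consisting of one repeated item costs as much as any other.

This paper determines how many projections are needed at every degree of skewness, and gives one sketch that attains this number without knowing the skewness in advance. We split the entropy at a scale chosen from the data. One part is estimated by a truncated version of the stable sketch. The other is bounded by linear programming from low-order moments of random labels, and the bias of these bounds is removed by subsampling.

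### 1.1 Notation and terminology

The stream consists of $T$ pairs $(i_t,d_t)$, with type $i_t\in\{1,\dots,N\}$, $N\ge2$, and real quantity $d_t$. Let $a_i$ be the total quantity of type $i$. We use the relaxed strict-turnstile model: at query time the $a_i$ are non-negative and not all zero. Put $p_i=a_i/\sum_ja_j$ and $H(p)=-\sum_ip_i\log p_i$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

Let $r_j(p)$ be the mass outside the $j$ largest entries of $p$. For an integer $k\ge1$, define

$$
\lambda_k(p)=\min_{0\le j<k}\frac{r_j(p)}{k-j},\qquad
R_k(p)=\lambda_k(p)\Big\{k+\sum_i\log^2\Big(1+\frac{p_i}{\lambda_k(p)}\Big)\Big\}^{1/2}.
$$

We set $R_k(p)=0$ when $\lambda_k(p)=0$, that is, when fewer than $k$ types are present. For $\lambda>0$, let

$$
D_p(\lambda)=\sum_i\min(1,p_i/\lambda)=\min_{j\ge0}\{j+r_j(p)/\lambda\},
$$

and let $D_p(0)$ be the number of types present. Then $D_p(\lambda)\ge k$ for $\lambda>0$ exactly when $\lambda\le\lambda_k(p)$. If $\lambda_k(p)>0$, then $D_p(\lambda_k(p))=k$.

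The class of distributions *at least as skewed as* $p$ is

$$
\mathcal C(p)=\{p' : r_j(p')\le r_j(p)\text{ for all }j\}.
$$

These are the distributions that majorize $p$. When $p$ is uniform, the class contains every distribution.

### 1.2 Data sketching and the stable distribution

A linear sketch with $K$ counters stores $Aa$, where $A$ is a random $K\times N$ matrix independent of the stream. As is customary, we assume that the random variables attached to a type can be regenerated whenever it occurs. Section 3 accounts for the cost of this assumption.

Clifford and Cosma take the entries of $A$ to be maximally skewed stable variables of index 1. Each normalized counter $y_j$ is then a variable of the same kind shifted by $-H(p)$. Their *log-mean estimator* $-\log(k^{-1}\sum_je^{y_j})$ has asymptotic variance $3/k$. They prove that $k=O(\epsilon^{-2}\log(1/\rho))$ gives error at most $\epsilon$ with probability $1-\rho$.

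Up to sign and centring, such a stable variable is the compensated sum of the points of a Poisson process with intensity $dw/w^2$. We shall retain only the large points.

### 1.3 Related work on entropy estimation and skewed streams

Bhuvanagiri and Ganguly (2006) and Harvey et al. (2008) give entropy sketches that allow deletions. Harvey et al. obtain additive and multiplicative approximations in $\tilde O(\epsilon^{-2}\log T)$ words, the latter by removing one dominant type. Kane et al. (2008) prove a worst-case lower bound of $\Omega(\epsilon^{-2}\log N/\log(1/\epsilon))$ bits. Later work reduces the number of bits per counter when there are no deletions (Jayaram and Woodruff, 2019) and allows adversarial updates (Gribelyuk et al., 2026). All of these are worst-case guarantees, and none uses fewer than order $\epsilon^{-2}$ counters.

Treating frequent and rare types separately is an established idea, used for entropy by Lall et al. (2006) and for frequency moments by Kane et al. (2011). Cormode and Muthukrishnan (2005) show that Zipfian skew reduces the space needed for point queries and the second moment. Sparse recovery approximates $p$ to within $O(r_k(p))$ in $\ell_1$, but in general requires order $k\log(N/k)$ measurements (Do Ba et al., 2010). For a Zipf law, plugging in the recovered vector gives entropy error $k^{1-z}$, up to logarithmic factors. Our error is smaller by a factor $\sqrt k$, and our sketch size has no factor $\log N$. We know of no earlier determination of the optimal rate for skewed streams.

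Several ingredients come from elsewhere. Laplace and Lévy representations are used in sketching by Cohen (2017) and Pettie and Wang (2024), and Pareto weights by Andoni et al. (2011). Non-negative polynomials are a classical means of locating the atoms of a positive measure from its moments; see de Castro and Gamboa (2012). Peeling through shrinking hash tables follows Gilbert et al. (2012) and Price (2011). Our bias correction is a form of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), and its telescoping sum resembles the recursive sketch of Braverman and Ostrovsky (2013).

### 1.4 Our contributions

The algorithm in Table 1 has the following properties.

- It makes one pass and maintains a linear sketch with $O(k)$ counters.
- Its error is $O(R_k(p))$ for every $p$. With $O(k\log(1/\rho))$ counters, the error is at most $R_k(p)$ with probability $1-\rho$ (Theorem 3.2).
- Since $R_k(p)\le\sqrt{2/k}$, this contains the bound of Clifford and Cosma up to constants. Moreover, $R_{2k}(p)=O(r\log(e/r)/\sqrt k)$, where $r=r_k(p)$ is the mass outside the $k$ most frequent types.
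- Its size is optimal on every class $\mathcal C(p)$ (Theorem 3.3 and Corollary 3.4). For the Zipf class with exponent $z>1$, the optimal size is $\Theta(\epsilon^{-2/(2z-1)})$. At $z=2$, for instance, $\epsilon^{-2}$ becomes $\epsilon^{-2/3}$.

The improvement concerns the order of the sketch size. Our absolute constants are large, and a query takes time and working memory polynomial in $N$.

**Table 1: The skew-adaptive entropy sketch. Its components are defined in Section 2.**

| Step | Operation |
|---|---|
| 1 | Start with every counter at zero. |
| 2 | On reading $(i_t,d_t)$, perform steps 3–5. |
| 3 | Add $d_t$ to the pilot bucket of $i_t$. |
| 4 | Add $d_tW_j(i_t)$ to $y_j$ for each $j$. |
| 5 | At each level containing $i_t$, add $d_t$ to the mass of its bucket and $d_tU_{i_t}^\alpha$ to the moments of that bucket's slots. |
| 6 | At query time, divide all counters by $\sum_td_t$ and compute the pilot scale $\lambda$. |
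| 7 | If $\lambda=0$, return the entropy of the atom masses of any family consistent with the level-0 table. |
| 8 | Otherwise, return $\hat H=\gamma-1-\log\lambda+\hat J-\hat G$, where $\gamma$ is Euler's constant. |

## 2 THE MULTILEVEL ESTIMATOR

Throughout this section, $k\ge256$ is a power of two and $m=8k$. The three components of the sketch use independent randomness.

### 2.1 Splitting the entropy at a pilot scale

For $\lambda>0$, define

$$
J(x)=\int_{1/\lambda}^\infty\frac{1-e^{-tx}}{t^2}\,dt,\qquad
G(x)=\int_0^{1/\lambda}\frac{e^{-tx}-1+tx}{t^2}\,dt .
$$

**Lemma 2.1.** *For every $\lambda>0$,*

$$
H(p)=\gamma-1-\log\lambda+\sum_iJ(p_i)-\sum_iG(p_i).
$$

*The function $G$ is increasing, convex and superadditive. Its derivative is subadditive and satisfies $G'(x)\le2\log(1+x/\lambda)$.*

*Proof.* Integration by parts gives $\int_0^\infty(1-e^{-u}-u\mathbb I(u\le1))u^{-2}du=1-\gamma$. Substituting $u=tx$, we obtain $J(x)-G(x)=x\{1-\gamma-\log(x/\lambda)\}$. Summing over $x=p_i$ proves the identity.

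Next, $G'(x)=\int_0^{1/\lambda}(1-e^{-tx})t^{-1}dt$ is increasing and concave, and $G(0)=G'(0)=0$. The bound on $G'$ follows from $1-e^{-u}\le2u/(1+u)$. ∎

Call $\lambda\ge0$ *admissible* if $\lambda\le\lambda_k(p)$ and $D_p(\lambda)\le m$. To find such a value, hash the types independently and uniformly into $m$ pilot buckets. The *pilot scale* is $\lambda_k$ evaluated at the vector of bucket masses.

To estimate the first sum, let $W_j(i)$, $j\le m$, be independent copies of the sum of the points of a Poisson process on $(1,\infty)$ with intensity $dw/(mw^2)$. Put

$$
y_j=\sum_ip_iW_j(i),\qquad
\hat J=-m\lambda\log\Big(\frac1m\sum_{j=1}^me^{-y_j/\lambda}\Big).
$$

**Lemma 2.2.** *The pilot scale is admissible with probability at least $1-1/(4k)$. For fixed admissible $\lambda>0$, with probability at least $0.99$,*

$$
\Big|\hat J-\sum_iJ(p_i)\Big|\le35\lambda\sqrt m .
$$

*Proof.* Deferred to the appendix. ∎

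### 2.2 The method of random moments

The second sum requires each large frequency to within about $\lambda$, even when several of them share a bucket. Give each type an independent label $U_i$, uniform on the grid $\{0,1/N,\dots,(N-1)/N\}^{13}$. The dimension 13 makes an inverse twelfth moment of the distance between distinct labels bounded.

Suppose that types are placed in $K$ buckets, where $K$ is a power of two. Bucket $b$ carries the measure $\mu_b=\sum_{i\in b}p_i\delta_{U_i}$, with mass $P_b$. Write $G_b=\sum_{i\in b}G(p_i)$.

A *moment table* stores every $P_b$. In addition, for each round $s=1,\dots,\log_2K$, it hashes the buckets uniformly into $K2^{-s}$ slots. The hash is 3-wise independent, and different rounds are independent. Each slot stores

$$
\sum_{b\in\text{slot}}\int u^\alpha\,d\mu_b\qquad\text{for all multi-indices }\alpha\text{ with }|\alpha|\le2s .
$$

The table has at most $K+\sum_sK2^{-s}(2s+1)^{13}=O(K)$ counters.

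A family $(\nu_b)$ of non-negative measures on the grid is *consistent* if it produces the same table. For a box $B$, let $\bar\mu_b(B)$ be the largest value of $\nu_b(B)$ over consistent families. Define

$$
\hat G_b=\min_{\mathcal P}\sum_{B\in\mathcal P}G(\bar\mu_b(B)),
$$

where $\mathcal P$ ranges over partitions obtained by recursively cutting boxes in two along a coordinate. Each $\bar\mu_b(B)$ is the value of a linear program. The minimum is found by dynamic programming over the polynomially many boxes of the grid. Since $(\mu_b)$ is consistent and $G$ is increasing and superadditive, we always have $\hat G_b\ge G_b$.

The next lemma shows that a few moments control a bucket with few large atoms. For distinct points $u_1,\dots,u_n\in[0,1]^{13}$, $n\ge1$, put

$$
\Gamma=\sum_{i=1}^n\prod_{j\ne i}\frac{13}{|u_i-u_j|^2},\qquad\kappa=C_1^n\Gamma^3,
$$

where $C_1$ is a sufficiently large absolute constant.

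**Lemma 2.3.** *Let $\mu=\sum_{i=1}^np_i\delta_{u_i}+\mu'$, where $\mu'$ is a non-negative measure of mass $v$ on the cube. There is a partition by recursive cuts into boxes $B_i\ni u_i$, $i\le n$, with the following property. Suppose that $\nu\ge0$ satisfies*

$$
\Big|\int u^\alpha\,d(\nu-\mu)\Big|\le(1+|\alpha|)^2X\tag{1}
$$

*for $|\alpha|\le2n$, and let $\Delta=\kappa(v+X)$. Then (1) holds for every $\alpha$ with $\Delta$ in place of $X$, and $\nu(B_i)\le p_i+\Delta/n$ for each $i$.*

*Proof.* Deferred to the appendix. ∎

We apply this lemma through a peeling process, which is used only in the analysis. Fix $\tau>0$ and call a type *heavy* if $p_i>\tau$. Let $n_b$ be the number of heavy types in bucket $b$, and $v_b$ its remaining mass. Let $\kappa_b$ be the value of $\kappa$ for its heavy labels, with $\kappa_b=1$ if there are none. If two labels coincide, we replace the corresponding factor in $\Gamma$ by 1.

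Buckets with $n_b=0$ start *closed*, with $\Delta_b=v_b$. The others start *open*. In round $s$, an open bucket closes if $n_b\le s$ and no other open bucket shares its slot. It then receives the value $\Delta_b=\kappa_b(v_b+X_b)$, where $X_b$ is the sum of $\Delta_{b'}$ over the other buckets in the slot.

Suppose that the labels are distinct. For every consistent family and every closed bucket, the pair $\nu_b,\mu_b$ satisfies (1) for all $\alpha$ with $X=\Delta_b$. For an initially closed bucket, this holds because both measures have mass $v_b$. For a bucket closing later, equality of the slot moments gives the hypothesis of Lemma 2.3 with $X=X_b$, and the claim follows by induction.

Now use the partition of Lemma 2.3, or the trivial partition when $n_b=0$. Since $\bar\mu_b(B)\le P_b$ and $G$ is convex, every closed bucket satisfies

$$
0\le\hat G_b-G_b\le G'(P_b)\Delta_b .\tag{2}
$$

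**Lemma 2.4.** *Fix the contents of the buckets and weights $w_b\ge1$. Suppose that, for some $0<\eta\le10^{-3}$,*

$$
\sum_{b:\,n_b\ge1}w_b\kappa_b^2\,32^{n_b}\le\eta K,\qquad
\sum_bw_b\kappa_b^2v_b^2\le\eta K\tau^2 .
$$

*Then for any $\delta>0$, with probability at least $1-22\sqrt\eta-\delta$, all buckets close and $\sum_bw_b\Delta_b^2\le6\eta K\tau^2/\delta$.*

*Proof.* Deferred to the appendix. ∎

### 2.3 Derivation of the multilevel estimator

The errors in (2) all have the same sign. Their sum can be of order $k\lambda$, whereas we want order $\sqrt k\,\lambda$. We correct the bias by examining a random subset of the buckets at a finer resolution, and repeating.

Level 0 has $K_0=C_0k$ buckets, where $C_0$ is a large constant power of two. Types are assigned to them independently and uniformly. From level $\ell$, retain a uniformly random subset consisting of one eighth of the buckets. Split each retained bucket into four, its types choosing independently and uniformly among them. These form level $\ell+1$. Thus level $\ell$ has $K_\ell=K_02^{-\ell}$ buckets, and we stop when $K_\ell=8$.

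Each level has its own moment table, from which its values $\hat G_b$ are computed. The total size is $O(k)$. Let $I_b$ indicate that $b$ is retained, with $I_b=0$ at the last level, and define

$$
\hat G=\sum_\ell8^\ell\sum_{b\in\text{level }\ell}(1-8I_b)\,\hat G_b .\tag{3}
$$

With $G_b$ in place of $\hat G_b$, this sum telescopes to $\sum_iG(p_i)$.

**Lemma 2.5.** *For fixed admissible $\lambda$, the following holds with probability at least $0.98$. If $\lambda>0$, then $|\hat G-\sum_iG(p_i)|\le CR_k(p)$. If $\lambda=0$, then the level-0 table has a unique consistent family, whose atom masses are the positive entries of $p$.*

*Proof.* Deferred to the appendix. ∎

## 3 TAIL BOUNDS, OPTIMALITY, AND SPACE COMPLEXITY

We first record the properties of the rate.

**Lemma 3.1.** *For every $p$ and $k\ge1$:*

*(a) $R_k(p)\le\sqrt{2/k}$.*

*(b) $R_{k'}(p)^2\le3(k/k')R_k(p)^2$ for $k'\ge k$.*

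*(c) $R_k(p')^2\le3R_k(p)^2$ for $p'\in\mathcal C(p)$.*

*(d) With $r=r_k(p)$, we have $R_{2k}(p)\le Cr\log(e/r)/\sqrt k\le2CH(p)/\sqrt k$.*

*Proof.* Deferred to the appendix. ∎

**Theorem 3.2.** *For all $k\ge1$ and $0<\rho\le1/3$, there is a linear sketch with at most $Ck\log(1/\rho)$ counters and an estimator $\hat H$ such that, for every relaxed strict-turnstile stream,*

$$
\mathbb P\big(|\hat H-H(p)|>R_k(p)\big)\le\rho .
$$

*Proof.* Run Table 1 with a power of two $k'\ge256$ in place of $k$, and condition on the pilot scale. An admissible scale satisfies $\lambda\sqrt{k'}\le R_{k'}(p)$. Lemmas 2.1, 2.2 and 2.5 therefore give error at most $CR_{k'}(p)$ with probability at least $0.9$. By Lemma 3.1(b), some $k'=O(k)$ makes this error at most $R_k(p)$. Take the median of $O(\log(1/\rho))$ independent copies and apply Hoeffding's inequality. ∎

By parts (a) and (d), $O(\epsilon^{-2}\log(1/\rho))$ counters give both an additive and a multiplicative approximation on every stream. The next theorem shows that the gain on skewed streams is the largest possible.

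**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For every $p$, every linear sketch with $K\ge1$ counters and every estimator, which may use the sketching matrix, there is a non-negative real input with distribution $p'\in\mathcal C(p)$ such that*

$$
\mathbb P\big(|\hat H-H(p')|\ge c\,R_{50K}(p)\big)>1/3 .
$$

*Proof.* Deferred to the appendix. ∎

**Corollary 3.4.** *Let $k(\epsilon,p)=\min\{k:R_k(p)\le\epsilon\}$. The least number $K\ge1$ of linear counters giving error at most $\epsilon$ with probability at least $2/3$ throughout $\mathcal C(p)$ is $\Theta(k(\epsilon,p))$. The implied constants are absolute.*

*Proof.* Put $k=k(\epsilon,p)$. By Lemma 3.1(b) and (c), $R_{9k}(p')\le\epsilon$ on $\mathcal C(p)$, so Theorem 3.2 gives the upper bound. Conversely, if $K$ counters suffice, Theorem 3.3 gives $cR_{50K}(p)\le\epsilon$. Lemma 3.1(b) then gives $k(\epsilon,p)\le CK$. ∎

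Table 2 lists three examples. For the Zipf law with $N\ge2k$, the bounds $r_k/k\le\lambda_k\le2r_{\lfloor k/2\rfloor}/k$ show that $\lambda_k$ has order $k^{-z}$. Also $\sum_i\log^2(1+(k/i)^z)=O(k)$, by comparison with an integral. In the other two cases, $\lambda_k$ has order $1/k$ and $2^{-k}$ respectively.

**Table 2: Orders of magnitude for large $N$. Constants in the second row depend on $z$.**

| Class $\mathcal C(p)$ | Error $R_k(p)$ | Optimal number of counters | Log-mean sketch |
|---|---|---|---|
| $p$ uniform (all streams) | $k^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $p_i\propto i^{-z}$, $z>1$ | $k^{1/2-z}$ | $\epsilon^{-2/(2z-1)}$ | $\epsilon^{-2}$ |
| $p_i\propto2^{-i}$ | $k^{3/2}2^{-k}$ | $\log(1/\epsilon)$ | $\epsilon^{-2}$ |

To count bits, take $d_t=\pm1$ and $k\le N\le T$. After scaling by $N^{|\alpha|}$, a moment counter in round $s$ is an integer of $O(s\log T)$ bits. Summing over rounds and levels gives $O(k\log T)$ bits.

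A positive pilot scale is at least $1/(kT)$. Rounding the $W_j(i)$ to multiples of $1/(mkT)$ therefore changes $\hat J$ by at most $\lambda$. With probability at least $0.998$, there are at most $1000N$ Poisson points and none exceeds $1000N$, so the coefficients can be capped at $10^6N^2$. One copy of the sketch thus occupies $O(k\log T)$ bits, including the slot hashes and retained sets.

The query uses only this stored information, and the counters do not depend on the order of the stream. Indyk's (2006) application of Nisan's (1992) generator therefore replaces the randomness attached to the types, at the cost of a factor $O(\log N)$. This is the same overhead as for the stable sketch.

## 4 CONCLUSION

The number of projections needed to estimate entropy depends on the skewness of the stream, and $R_k(p)$ describes this dependence up to absolute constants. A single linear sketch attains the rate for all $p$. It matches the order of the log-mean sketch in the worst case, and improves on it polynomially for power laws and exponentially for geometric laws.

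The lower bound concerns linear sketches of real-valued streams at constant confidence. We have not determined the optimal dependence on $\rho$ for a skewed class. It also remains open to attain the same rate with small constants and a query time independent of $N$.

## References

Andoni, A., Krauthgamer, R., and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.

Bhuvanagiri, L. and Ganguly, S. (2006). Estimating entropy over data streams. *ESA*.

Braverman, V. and Ostrovsky, R. (2013). Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. *APPROX*.

Clifford, P. and Cosma, I. A. (2013). A simple sketching algorithm for entropy estimation over streaming data. *AISTATS*. arXiv:0908.3961.

Cohen, E. (2017). HyperLogLog hyperextended: sketches for concave sublinear frequency statistics. *KDD*.

Cormode, G. and Muthukrishnan, S. (2005). Summarizing and mining skewed data streams. *SDM*.

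de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 395.

Do Ba, K., Indyk, P., Price, E., and Woodruff, D. P. (2010). Lower bounds for sparse recovery. *SODA*.

Gilbert, A. C., Li, Y., Porat, E., and Strauss, M. J. (2012). Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.*, 41.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H., and Zhou, S. (2026). Adversarial robustness for small frequency moments and a weak equivalence theorem for turnstile streams. arXiv:2607.06312.

Harvey, N. J. A., Nelson, J., and Onak, K. (2008). Sketching and streaming entropy via approximation theory. *FOCS*.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53.

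Jayaram, R. and Woodruff, D. P. (2019). Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816.

Kane, D. M., Nelson, J., and Woodruff, D. P. (2008). Revisiting norm estimation in data streams. arXiv:0811.3648.

Kane, D. M., Nelson, J., Porat, E., and Woodruff, D. P. (2011). Fast moment estimation in data streams in optimal space. *STOC*.

Lall, A., Sekar, V., Ogihara, M., Xu, J., and Zhang, H. (2006). Data streaming algorithms for estimating entropy of network traffic. *SIGMETRICS*.

Nisan, N. (1992). Pseudorandom generators for space-bounded computation. *Combinatorica*, 12.

Pettie, S. and Wang, D. (2024). A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

Price, E. (2011). Efficient sketches for the set query problem. *SODA*.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.

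## APPENDIX: SUPPLEMENTARY PROOFS

We repeatedly use two elementary facts: $\log^2(1+x)\le x$ for $x\ge0$, and $\lambda\log(1+x/\lambda)$ increases with $\lambda$.

### Proof of Lemma 2.2

Let $P$ be the vector of pilot masses. Merging entries cannot increase $D$, so $\lambda_k(P)\le\lambda_k(p)$. If fewer than $m$ types are present, this proves admissibility.

Otherwise, put $\lambda^*=\lambda_m(p)>0$ and $q_i=\min(1,p_i/\lambda^*)$, so that $\sum_iq_i=m$. Since $\min(1,P_b/\lambda^*)\ge1-\prod_{i\in b}(1-q_i)$,

$$
\mathbb ED_P(\lambda^*)\ge m\Big\{1-\prod_i(1-q_i/m)\Big\}\ge m(1-e^{-1})>5k .
$$

Moving type $i$ changes $D_P(\lambda^*)$ by at most $q_i$. The Efron–Stein inequality bounds its variance by $\frac12\sum_iq_i^2\le4k$. By Chebyshev's inequality, $D_P(\lambda^*)\ge k$ with probability at least $1-1/(4k)$. In that event $\lambda_k(P)\ge\lambda^*$, and hence $D_p(\lambda_k(P))\le m$.

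For the second assertion, the variables $Y_j=e^{-y_j/\lambda}$ are independent and identically distributed. The Laplace functional of a Poisson process gives

$$
\mathbb EY_j=\exp\Big\{-\frac1{m\lambda}\sum_iJ(p_i)\Big\},\qquad
\frac{\mathbb EY_j^2}{(\mathbb EY_j)^2}=\exp\Big\{\frac1m\sum_i\int_1^\infty\frac{(1-e^{-wp_i/\lambda})^2}{w^2}\,dw\Big\}.
$$

Each integral is at most 1. It is also at most the integral over $(0,\infty)$, which equals $(p_i/\lambda)\log4$. The ratio is therefore at most $4^{D_p(\lambda)/m}\le4$.

With probability at least $0.99$, the sample mean has relative error at most $\sqrt{300/m}\le1/2$. The error of $\hat J$ is then at most $2m\lambda\sqrt{300/m}\le35\lambda\sqrt m$. ∎

### Proof of Lemma 2.3

Let $\|q\|$ be the sum of the absolute coefficients of a polynomial $q$. This norm is submultiplicative. On the cube, a polynomial of degree at most $2n$ has gradient and Hessian bounded by $Cn^2\|q\|$.

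Put $\sigma=\nu-\sum_ip_i\delta_{u_i}$ and $Y=(1+2n)^2(v+X)$. By hypothesis,

$$
\Big|\int q\,d\sigma\Big|\le\|q\|Y\qquad\text{if }\deg q\le2n .\tag{4}
$$

Define

$$
h_i(u)=\prod_{j\ne i}\frac{|u-u_j|^2}{|u_i-u_j|^2}.
$$

Each numerator has norm at most 52, so $\sum_i\|h_i\|\le4^n\Gamma$. Let $d(u)=\min_i|u-u_i|$. If $u_i$ is nearest to $u$, then $|u-u_j|\ge|u_i-u_j|/2$ for all $j$, and so $h_i(u)\ge4^{-n}$. Hence

$$
d(u)^2\le4^n\sum_i|u-u_i|^2h_i(u).
$$

The right side has degree $2n$ and vanishes at every $u_i$. Since $\nu\ge0$, (4) yields

$$
\int d(u)^2\,d\nu\le C^n\Gamma Y .\tag{5}
$$

Consider a function $f$ for which there are numbers $c_i$ and vectors $g_i$, all of magnitude at most 1, such that

$$
|f(u)-c_i-g_i\cdot(u-u_i)|\le5n^2\Gamma\,d(u)^2\tag{6}
$$

whenever $u_i$ is nearest to $u$. The polynomial

$$
q(u)=\sum_ih_i(u)\big\{c_i+(g_i-c_i\nabla h_i(u_i))\cdot(u-u_i)\big\}
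$$

has degree below $2n$ and norm at most $C^n\Gamma^2$. It has value $c_i$ and gradient $g_i$ at $u_i$, because $h_j$ vanishes to second order there for $j\ne i$. Taylor's theorem gives $|f-q|\le C^n\Gamma^2d^2$. Combining this with (4) and (5),

$$
\Big|\int f\,d\sigma\Big|\le C^n\Gamma^3Y .\tag{7}
$$

The function $f(u)=u^\alpha/(1+|\alpha|)^2$ has value, gradient and Hessian bounded by 1, so it satisfies (6). Also $\int u^\alpha d\mu'\le v$. This proves the assertion about moments when $C_1$ is large.

For the partition, use the whole cube if $n=1$. Otherwise, let $d_0$ be the least distance between two of the points. Any subset of at least two points has a gap of at least $d_0/(\sqrt{13}\,n)$ in some coordinate. Cut at the middle of that gap and recurse. The resulting box $B_i$ contains all points of the cube within distance $d_0/(8n)$ of $u_i$.

Since $\Gamma\ge13/d_0^2$, the indicator of $B_j$ satisfies (6) with $c_i=\mathbb I(i=j)$ and $g_i=0$. Now (7) gives $\nu(B_j)\le p_j+\Delta/n$ when $C_1$ is large. ∎

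### Proof of Lemma 2.4

Put $\omega_b=w_b\kappa_b^2\ge1$. Let $O_s$ be the sum of $\omega_b$ over the buckets open after round $s$. Let $\mathcal E_s$ be the event that $O_j\le\sqrt\eta\,K8^{-j}$ for all $j\le s$. The event $\mathcal E_0$ holds by hypothesis.

Buckets with $n_b>s$ have total weight at most $\eta K32^{-s}$. A given open bucket meets another open bucket in round $s$ with probability at most $2^sO_{s-1}/K$. Thus, on $\mathcal E_{s-1}$,

$$
\mathbb E(O_s\mid\text{earlier rounds})\le\eta K32^{-s}+2^sO_{s-1}^2/K\le65\,\eta K32^{-s}.
$$

By Markov's inequality, some $\mathcal E_s$ fails with probability at most $65\sqrt\eta\sum_{s\ge1}4^{-s}\le22\sqrt\eta$. If none fails, then $O_s<1$ in the last round, so every bucket has closed.

To bound the errors, define after round $s$

$$
V_s=\sum_{b\text{ closed}}w_b\Delta_b^2+2\sum_{b\text{ open}}\omega_bv_b^2 .
$$

Then $V_0\le2\eta K\tau^2$. For a bucket open at the start of round $s$, let $X_{b,s}$ be the sum of $\Delta_{b'}$ over the previously closed buckets in its slot. We have $V_s\le V_{s-1}+2\sum_b\omega_bX_{b,s}^2$, the sum being over these open buckets. By 3-wise independence and the Cauchy–Schwarz inequality,

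$$
\mathbb E(X_{b,s}^2\mid\text{earlier rounds})\le\frac{2^s}K\sum_{b'}\Delta_{b'}^2+\frac{4^s}{K^2}\Big(\sum_{b'}\Delta_{b'}\Big)^2\le\frac{2\cdot4^s}KV_{s-1}.
$$

Consequently,

$$
\mathbb E[V_s\mathbb I(\mathcal E_s)]\le(1+32\sqrt\eta\,2^{-s})\,\mathbb E[V_{s-1}\mathbb I(\mathcal E_{s-1})].
$$

The product of these factors is at most $e^{32\sqrt\eta}<3$. Markov's inequality in the last round completes the proof. ∎

### Proof of Lemma 2.5

The labels are distinct except with probability $\binom N2N^{-13}\le2^{-12}$. Suppose first that $\lambda>0$, and put

$$
Z=k+\sum_i\log^2(1+p_i/\lambda),\qquad L_i=G'(p_i).
$$

Admissibility gives $\lambda\sqrt Z\le R_k(p)$. By Lemma 2.1, $\sum_iL_i^2\le4Z$. Separating the entries above and below $\lambda$, and using $D_p(\lambda)\le8k$, we also get

$$
\sum_iL_i\le2\big(8k+\sqrt{8kZ}\big)\le C\sqrt{kZ}.
$$

*Contents of a bucket.* Fix a level $\ell$ and condition on the earlier retained sets. Types fall independently into a given bucket, each with probability $\beta=4^{-\ell}/K_0$. Set

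$$
\tau=3^{-\ell}\lambda,\qquad\theta=\frac8{C_0}\Big(\frac34\Big)^\ell\le1,\qquad q_i=\min(1,p_i/\tau).
$$

Then $\beta\sum_iq_i\le\beta3^\ell D_p(\lambda)\le\theta$. Write $Q_b=\sum_{i\in b}q_i=n_b+v_b/\tau$. For $M\ge1$ and $c_i\ge0$, expanding the square and using $M^{q_i}-1\le Mq_i$ gives

$$
\mathbb E\Big[\Big(\sum_{i\in b}c_i\Big)^2M^{Q_b}\Big]\le M^2e^{M}\Big\{\beta\sum_ic_i^2+\Big(\beta\sum_ic_i\Big)^2\Big\}.\tag{8}
$$

There are $O(j^{12})$ grid points at sup-norm distance $j/N$ from a given grid point $u$. Hence

$$
\mathbb E\big[|U_i-u|^{-12}\,\mathbb I(U_i\ne u)\big]\le CN^{-13}\sum_{j=1}^{N-1}j^{12}(N/j)^{12}\le C .
$$

In the $i$th product defining $\Gamma$, the factors are independent given the $i$th label. By Minkowski's inequality, the expectation of $\kappa_b^2=C_1^{2n_b}\Gamma^6$ over the labels is therefore at most $C^{n_b}\le C^{Q_b}$.

Put $\Lambda=\beta Z/\theta$, and define

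$$
w_b=1+\frac{G'(P_b)^2}\Lambda,\qquad
\Omega_b=\Big(Q_b^2+\frac{G'(P_b)^2}\Lambda\Big)\kappa_b^2\,32^{Q_b}.
$$

Subadditivity gives $G'(P_b)\le\sum_{i\in b}L_i$. Apply (8) with $c_i=q_i$ and with $c_i=L_i$. The braces are at most $2\theta$ and $C\beta Z$ respectively, because $\beta k\le1$. Thus $\mathbb E\Omega_b\le C_2\theta$, where $C_2$ does not depend on $C_0$.

*Errors at one level.* Let $\delta_\ell=10^{-3}(\ell+1)^{-2}$ and $\eta_\ell=C_2\theta/\delta_\ell$. Choose $C_0$ so large that $22\sum_\ell\sqrt{\eta_\ell}\le0.01$. With probability at least $1-\delta_\ell$, we have $\sum_b\Omega_b\le\eta_\ell K_\ell$.

This implies both hypotheses of Lemma 2.4. The first follows from $Q_b\ge n_b\ge1$ on the relevant buckets. The second follows from $v_b\le\tau Q_b$ and $Q_b^2\le32^{Q_b}$.

Write $x_b=\hat G_b-G_b\ge0$. Outside an event of probability $2\delta_\ell+22\sqrt{\eta_\ell}$, and provided the labels are distinct, (2) and Lemma 2.4 give

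$$
\sum_bx_b^2\le\Lambda\sum_bw_b\Delta_b^2\le\frac{6C_2\,\beta K_\ell\,\tau^2Z}{\delta_\ell^2}=\frac{6C_2\,\lambda^2Z}{72^\ell\,\delta_\ell^2}.\tag{9}
$$

*Summing the levels.* Except at the last level, the retained set is independent of $(x_b)$. The variables $1-8I_b$ have mean 0, variance 7 and negative covariances. Since $x_b\ge0$, Chebyshev's inequality gives

$$
\Big|\sum_b(1-8I_b)x_b\Big|\le\Big(\frac8{\delta_\ell}\sum_bx_b^2\Big)^{1/2}
$$

with probability at least $1-\delta_\ell$. At the last level there are eight buckets, and the same bound follows from the Cauchy–Schwarz inequality. By (3) and (9),

$$
\Big|\hat G-\sum_iG(p_i)\Big|\le C\lambda\sqrt Z\sum_\ell(8/9)^{\ell/2}\delta_\ell^{-3/2}\le CR_k(p).
$$

The total failure probability is at most $2^{-12}+3\sum_\ell\delta_\ell+0.01<0.02$.

Finally, suppose that the admissible scale is zero, so that at most $m$ types are present. Repeat the level-0 argument with a positive $\lambda$ smaller than every positive $p_i$. That argument needs only $D_p(\lambda)\le m$. Every $v_b$ is now zero, so all buckets close with $\Delta_b=0$. A consistent family then has the same moments of every order as $(\mu_b)$, and hence equals it. ∎

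### Proof of Lemma 3.1

Write $\lambda=\lambda_k(p)$. In parts (a)–(c), the case $\lambda=0$ is immediate.

(a) We have $\lambda\le1/k$ and $R_k(p)^2\le k\lambda^2+\lambda\le2/k$.

(b) Put $M=k'/k$. Since $k'-j\ge M(k-j)$, we have $\lambda_{k'}(p)\le\lambda/M$. For $x\le1$, use $\log^2(1+Mx)\le Mx$. For $x>1$, use $\log^2(1+Mx)\le2M+2\log^2(1+x)$. As $D_p(\lambda)=k$,

$$
R_{k'}(p)^2\le\frac{\lambda^2}{M^2}\Big\{3Mk+2\sum_i\log^2(1+p_i/\lambda)\Big\}\le\frac3MR_k(p)^2 .
$$

(c) The function $\phi(x)=2\log(1+x)+\log^2(1+x)$ is increasing and concave, and $\phi(x)\le2\min(1,x)+2\log^2(1+x)$. We have $\lambda_k(p')\le\lambda$. Majorization and concavity give $\sum_i\phi(p_i'/\lambda)\le\sum_i\phi(p_i/\lambda)$. Hence

$$
R_k(p')^2\le\lambda^2\Big\{k+\sum_i\phi(p_i/\lambda)\Big\}\le3R_k(p)^2 .
$$

(d) We have $\lambda_{2k}(p)\le r/k$, and may assume $r>0$. At scale $r/k$, the entries outside the largest $k$ contribute at most $k$ to the sum of squared logarithms. The largest $k$ contribute at most $k\phi(1/r)$, by concavity. Thus $R_{2k}(p)^2\le(r^2/k)\{3+\phi(1/r)\}$, which gives the first inequality.

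For the second, $H(p)\ge-\log\max_ip_i\ge r_1(p)$. Also $H(p)\ge r_1(p)\log(1/r_1(p))$, because every entry other than the largest is at most $r_1(p)$. Finally, $r\log(e/r)$ increases on $[0,1]$ and $r\le r_1(p)$. ∎

### Proof of Theorem 3.3

Put $m=50K$ and $\lambda=\lambda_m(p)$. We may assume $\lambda>0$, so that $N\ge m$. Sort $p$ in decreasing order and set $\bar p_i=\max(p_i,\lambda)$ for $i\le m$. Since $D_p(\lambda)=m$, these numbers sum to 1. Their partial sums dominate those of $p$. Hence any distribution on $m$ points with $p_i'\le\bar p_i$ for all $i\ge2$ belongs to $\mathcal C(p)$.

*The prior.* Let $q_i=\bar p_i/2$ for $2\le i\le m/2$, and $q_i=\lambda/8$ for $m/2<i\le m$. Let $q_1=1-\sum_{i\ge2}q_i\ge\bar p_1$. Put $h=\lambda/100$ and $a_i=q_i+\xi_i$, where the $\xi_i$ are independent with density $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$.

Assign these quantities to the first $m$ types by a uniformly random permutation. Since $m\lambda\le1$, the total $S=\sum_ia_i$ lies in $[0.99,1.01]$. Thus $a_i/S\le\bar p_i$ for $i\ge2$, and the input always belongs to $\mathcal C(p)$.

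Let $z_i=\mathbb E\log a_i$, and let $z^\circ$ be $z$ with its average subtracted. For $i\le m/2$,

$$
z_i-z_{i+m/2}\ge\log\frac{0.49\,\bar p_i}{0.135\,\lambda}\ge g_i,\qquad g_i=\max\{1,\log(1+p_i/\lambda)\}.
$$

Therefore $|z^\circ|^2\ge\frac12\sum_{i\le m/2}g_i^2\ge12.5$. Entries of $p$ not exceeding $\lambda$ contribute at most $m$ to the sum defining $R_m(p)$, and there are at most $m$ other entries. It follows that

$$
R_m(p)^2\le\lambda^2\Big(2m+2\sum_{i\le m/2}g_i^2\Big)\le12\lambda^2|z^\circ|^2 .\tag{10}
$$

*A direction that the sketch misses.* Fix the sketching matrix and any other randomness of the estimator. Let $A$ denote its $m$ relevant columns in the permuted order. Let $v$ be the orthogonal projection of $z^\circ$ onto $\{u:Au=0,\ \sum_iu_i=0\}$.

A random permutation of $z^\circ$ has isotropic covariance in the hyperplane of zero sum, and the constraint $Au=0$ removes at most $K$ dimensions. Hence

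$$
\mathbb E|z^\circ-v|^2\le\frac K{m-1}|z^\circ|^2 .
$$

With probability at least $47/49$, we therefore have $|v|^2\ge|z^\circ|^2/2\ge6.25$. Fix such a permutation.

Put $u=v/|v|$, $\eta=h/100$ and $a'=a+\eta u$. The vectors $a$ and $a'$ are positive and have the same sketch and the same total. The density of $\xi_i$ has Fisher information $\pi^2/h^2$. Integrating the derivative of the joint density along $u$, and applying the Cauchy–Schwarz inequality, bounds the total variation distance between their laws by $\pi\eta/(2h)<0.02$.

*The entropy gap.* By convexity of $x\log x$ and the identity $\sum_iu_i=0$,

$$
H(a/S)-H(a'/S)\ge\frac\eta S\sum_iu_i\log a_i .
$$

The sum has mean $|v|$. Its variance is below $0.007$, because $|\xi_i|/q_i\le0.08$. By Chebyshev's inequality, it is at least $|v|/2$ with probability at least $0.99$.

In that event, the estimator errs by at least $\eta|v|/4.04$ on one of $a$ and $a'$. By the total variation bound, it does so on $a$ with probability at least $(0.99-0.02)/2=0.485$. By (10), this error is at least $cR_m(p)$ with $c=10^{-6}$.

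Averaging over the permutation and the algorithm's randomness gives failure probability at least $0.485\cdot47/49>1/3$ under the prior. Some fixed input in its support therefore has failure probability above $1/3$. ∎
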